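# Generating all nonzero cycles of a digraph is easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative cycles of a weighted digraph cannot be generated in output-polynomial time unless P=NP, and by symmetry neither can the positive ones. We show that their union can: for rational weights, the directed cycles of nonzero weight can be generated deterministically in incremental polynomial time, in order of their number of arcs. With Monte Carlo randomization the same holds for weights in any finitely generated abelian group, for the odd directed cycles, and for the even directed cycles. This gives a dichotomy. Fix a finitely generated abelian group and a subset $F$ containing $0$. The directed cycles with weight outside $F$ can be generated in randomized incremental polynomial time if $F$ is a subgroup, and generating them is NP-hard otherwise. Finally, for integer weights given in unary, the negative cycles themselves can be generated in incremental polynomial time when the number of vertex-disjoint negative cycles is bounded by a constant.

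**Keywords:** enumeration problem, negative cycle, nonzero cycle, even cycle, circulation polytope, infeasible subsystem, determinant

## 1 Introduction and Main Results

Consider a digraph $G=(V,E)$ with $n$ vertices and $m$ arcs, loops and parallel arcs allowed, and weights $w:E\to\mathbb Q$. A *cycle* is always simple and directed, and is identified with its arc set. A cycle $C$ has *length* $|C|$ and *weight* $w(C)=\sum_{e\in C}w(e)$. The sign of the weight splits the cycles into three families $\mathcal C^-$, $\mathcal C^0$ and $\mathcal C^+$. Numbers are written in binary unless we say otherwise.

A family is generated in *incremental polynomial time* if, for every $k$, the algorithm outputs $k$ distinct members, or outputs all members and stops, in time polynomial in $k$ and the input size. A generation problem is *NP-hard* if it is NP-hard to decide whether a given list of members is incomplete. In that case no algorithm runs in time polynomial in the input and output sizes unless P=NP (see Lawler et al. [1980]).

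The family of all cycles is easy to generate [Read and Tarjan, 1975]. Selecting cycles by their sign changes this.

**Proposition 1 (Khachiyan et al. [2005], Theorem 1 and its proof)** *From a CNF formula one can construct in polynomial time a digraph with weights in $\{-2,1\}$ and a family $\mathcal X\subseteq\mathcal C^-$, with at most one member per literal occurrence, such that $\mathcal X\ne\mathcal C^-$ if and only if the formula is satisfiable. Hence generating $\mathcal C^-$ is NP-hard.*

Negating the weights shows that $\mathcal C^+$ is equally hard. We ask about the two families together: can one generate $\mathcal C^-\cup\mathcal C^+$? This question does not seem to have been considered, and the usual methods do not answer it. Filtering the list of all cycles fails because $\mathcal C^0$ may be exponentially larger than the output. Backtracking calls for deciding whether a given arc lies on a nonzero cycle, which is NP-complete (see Section 4). Nevertheless, the answer is yes.

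**Theorem 1** *Given a digraph $G$, weights $w:E\to\mathbb Q$ and any family $\mathcal X$ of cycles, one can deterministically find a shortest cycle $C\notin\mathcal X$ with $w(C)\ne0$, or conclude that there is none, in time $(|\mathcal X|+1)\cdot\mathrm{poly}(\mathrm{size}(G,w))$. Hence the nonzero cycles can be generated in order of nondecreasing length, the first $k$ of them in time $k^2\cdot\mathrm{poly}(\mathrm{size}(G,w))$.*

With randomization we can also treat congruence conditions. In the next theorem the group is part of the input, presented as a finite product of cyclic groups.

**Theorem 2** *There is a randomized algorithm that takes a digraph $G$, a finitely generated abelian group $\Gamma$, weights $w:E\to\Gamma$, an element $g\in\Gamma$ with $2g=0$, and a family $\mathcal X$ of cycles, and runs in time $(|\mathcal X|+1)\cdot\mathrm{poly}(\mathrm{size}(G,\Gamma,w))$. It returns either nothing or a cycle $C\notin\mathcal X$ with $w(C)\ne g$. If such cycles exist, it returns a shortest one with probability at least $1-4^{-m}$.*

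*Hence the cycles of weight different from $g$ can be generated in randomized incremental polynomial time. With probability at least $1-2^{-m}$, the list is complete and ordered by length.*

These algorithms lead to a classification. Fix a finitely generated abelian group $\Gamma$ and a set $F\subseteq\Gamma$ of rejected weights. Let $\mathrm{GEN}(F)$ be the problem of generating, for given $G$ and $w:E\to\Gamma$, all cycles with $w(C)\notin F$.

**Theorem 3** *Suppose that $0\in F$.*

*(i) If $F$ is a subgroup of $\Gamma$, then $\mathrm{GEN}(F)$ is solvable in randomized incremental polynomial time. The algorithm is deterministic if $\Gamma/F$ is torsion-free.*

*(ii) If $F$ is not a subgroup, then $\mathrm{GEN}(F)$ is NP-hard.*

Negative cycles are the case $F=\{0,1,2,\dots\}\subseteq\mathbb Z$, a set that is closed under addition but lacks inverses. Our last theorem limits how hard this case can be. Let $\pi(\mathcal X)$ be the number of subfamilies of $\mathcal X$, including the empty one, whose members are pairwise vertex-disjoint.

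**Theorem 4** *Given a digraph with integer weights of absolute value at most $W$ and a family $\mathcal X$ of cycles, one can deterministically find a shortest negative cycle outside $\mathcal X$, or conclude that there is none, in time $\pi(\mathcal X)\cdot\mathrm{poly}(n,m,|\mathcal X|,W)$.*

All our algorithms start from the classical expansion of a determinant over unions of vertex-disjoint cycles (see Harary [1962]). The part of this expansion that contains a fixed cycle is again a determinant, familiar from the cycle decomposition of Markov chains [Qian and Qian, 1982]. Subtracting solutions already found from a generating polynomial is also a known device (see Strozecki [2010]). Here, however, one listed cycle occurs in exponentially many monomials, and removing several cycles calls for inclusion–exclusion. That is the source of the factor $\pi(\mathcal X)$.

The main observation of this paper is that the inclusion–exclusion disappears if every monomial is first multiplied by its weight. Each listed cycle is then removed by a single determinant, and the zero cycles vanish without being listed. For rational weights, multiplying by the weight once more turns the lowest coefficient into a sum of squares, so no randomization is needed.

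The rest of this section gives consequences and compares them with earlier work. Theorems 1–4 are proved in Sections 2–5.

### 1.1 Nonzero Cycles and Minimal Infeasible Subsystems

Theorem 1 covers the only nontrivial sign condition that is tractable, assuming P≠NP.

**Corollary 1** *Among the six unions of one or two of the families $\mathcal C^-,\mathcal C^0,\mathcal C^+$, the union $\mathcal C^-\cup\mathcal C^+$ can be generated in incremental polynomial time, and the other five are NP-hard to generate.*

**Proof:** In Proposition 1 replace each weight $w(e)$ by $(n+1)w(e)+1$. The negative cycles stay the same, and all other cycles become positive. Thus $\mathcal C^-\cup\mathcal C^0$ is hard, and by symmetry so is $\mathcal C^0\cup\mathcal C^+$. For $\mathcal C^0$, give weight $1-n$ to the arcs leaving one vertex of an arbitrary digraph, and weight $1$ to the others. The zero cycles are then the Hamiltonian cycles. The remaining cases are Proposition 1 and Theorem 1. □

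Consider the two opposite systems of difference constraints

$$p_v-p_u\le w(e)\quad\text{for all } e=(u,v)\in E, \tag{1}$$

$$p_v-p_u\ge w(e)\quad\text{for all } e=(u,v)\in E. \tag{2}$$

By the theorem of Gallai [1958] on potentials, their minimal infeasible subsystems correspond to $\mathcal C^-$ and $\mathcal C^+$, respectively.

**Corollary 2** *The minimal infeasible subsystems of (1) and those of (2) can be generated jointly in incremental polynomial time, although the problem is NP-hard for each system alone.* □

A similar contrast is known for monotone Boolean functions that can be evaluated in polynomial time. Their minimal true points and maximal false points may each be hard to generate, yet they can be generated jointly in incremental quasi-polynomial time [Gurvich and Khachiyan, 1999]. That result uses hypergraph duality between the two families, which $\mathcal C^-$ and $\mathcal C^+$ do not have.

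### 1.2 Nonzero Cycles and Vertex Enumeration

The nonnegative circulations $y\in\mathbb R^E$ with $\sum_e y_e=1$ form the *circulation polytope* $Q(G)$. Its vertices are the points $\chi_C/|C|$, where $\chi_C$ is the incidence vector of a cycle $C$.

Khachiyan et al. [2005] deduced from Proposition 1 that vertex enumeration is NP-hard for unbounded polyhedra, and Boros et al. [2011] extended this to polyhedra with 0/1 vertices. Khachiyan et al. also proved hardness for the vertices of $Q(G)$ strictly on one side of a hyperplane, and for the vertices of a general polytope outside a given face. The latter polytope is $Q(G)$ cut by one more inequality. For $Q(G)$ itself we obtain the following.

**Corollary 3** *Given $G$ and a rational hyperplane $H$, the vertices of $Q(G)$ that do not lie on $H$ can be generated in incremental polynomial time.*

**Proof:** If $H=\{y\mid a^Ty=b\}$, apply Theorem 1 with $w(e)=a_e-b$. □

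Optimizing a linear function over the vertices of $Q(G)$ outside a given list is NP-hard, by Proposition 1. Angulo et al. [2015] study such *forbidden vertices* problems in general. The affine hull of the remaining vertices, however, can be computed.

**Corollary 4** *Given $G$ and a list of vertices of $Q(G)$, one can find in polynomial time a maximal affinely independent set of unlisted vertices.*

**Proof:** All vertices satisfy $\sum_e y_e=1$, so affine and linear independence agree. Keep an independent set $B$ of unlisted vertices, initially empty. Compute a rational basis of $B^\perp$ and apply Theorem 1 to the given list, using each basis vector as the weight function. Any cycle returned gives a vertex outside the span of $B$, which we add to $B$. If none is returned, $B$ spans all unlisted vertices. There are at most $m$ additions. □

### 1.3 Odd and Even Cycles

Finding one odd cycle in a digraph is elementary. Detecting an even cycle was a long-standing problem, solved by Robertson et al. [1999] and McCuaig [2004]. Björklund et al. [2022], building on Vazirani and Yannakakis [1989], found a shortest even cycle in randomized polynomial time; see also Chen et al. [2026].

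These algorithms can extend a list $\mathcal X$ by trying all ways to delete one arc from each listed cycle, at a cost of up to $n^{|\mathcal X|}$ calls. Backtracking is again obstructed, since it is NP-hard to decide whether an arc lies on a cycle of given parity [Thomassen, 1985]. We know of no earlier output-polynomial algorithm for either parity. Theorem 2 with unit weights gives the following.

**Corollary 5** *Each of the following families can be generated in randomized incremental polynomial time, in order of length: the odd cycles of a digraph, its even cycles, and its cycles of length not divisible by a given integer $q$.* □

For finite cyclic groups, Hemaspaandra et al. [2004], extending Arkin et al. [1991], classified the problem of finding *one* cycle with length outside a set of residues containing $0$. Theorem 3 upgrades every tractable case of that classification to generation. Over $\mathbb Z$ the two problems differ, as negative cycles show.

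Deciding whether a digraph has a simple $s$–$t$ path of given parity is NP-complete [LaPaugh and Papadimitriou, 1984]. The next corollary shows that hard instances need many cycles of both parities.

**Corollary 6** *Suppose $G$ has at most $N$ odd cycles, or at most $N$ even cycles. For $s\neq t$, a shortest simple $s$–$t$ path of prescribed parity, if one exists, can be found in randomized time $(N+1)^2\cdot\mathrm{poly}(n,m)$.*

**Proof:** Give all arcs weight $1\in\mathbb Z_2$. For $g\in\mathbb Z_2$, add an arc $(t,s)$, weighted so that it closes exactly the desired paths to cycles of weight different from $g$. Generate the cycles of weight different from $g$ in order of length, until one uses the new arc or the list ends. Run the procedures for $g=0$ and $g=1$ in alternation. One of them stops within $N+1$ calls. □

In a *mixed graph* some edges are undirected and can be traversed either way, with the same weight. Detecting a single negative cycle is then NP-complete [Arkin and Papadimitriou, 1985]. (This differs from the model in which reversing an edge inverts its weight, where Iwata and Yamaguchi [2022] find a shortest nonzero cycle for any group.)

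**Corollary 7** *Theorems 1 and 2 hold for mixed graphs, and in particular for undirected graphs.*

**Proof:** Regard undirected loops as directed, and replace every other undirected edge by two opposite arcs of the same weight. Apart from the 2-cycles formed by these pairs, the cycles of the resulting digraph are the orientations of cycles of the mixed graph. Each cycle of the mixed graph has one or two orientations. Put these 2-cycles, and all orientations of the listed cycles, into $\mathcal X$. □

We do not know whether Theorem 2 can be derandomized, or whether polynomial delay is possible in Theorem 1. For $0\notin F$, Theorem 2 solves $\mathrm{GEN}(F)$ when $F$ is a coset $g+\Lambda$ of a subgroup $\Lambda$ with $2g\in\Lambda$, but we have no full classification. It would have to cover cycles of length divisible by 3, for which Amarilli [2024] lists even detection as open.

### 1.4 Disjoint Negative Cycles

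The listed cycles in the construction behind Proposition 1 are pairwise vertex-disjoint. Theorem 4 shows that, for small weights, some such feature is necessary.

**Corollary 8** *Let the weights be integers given in unary.*

*(i) For every fixed $\nu$, the negative cycles of a digraph without $\nu+1$ vertex-disjoint negative cycles can be generated in incremental polynomial time.*

*(ii) In any digraph, whether a list $\mathcal X$ of negative cycles is complete can be decided in time $2^{|\mathcal X|}$ times a polynomial. Under the Exponential Time Hypothesis, $2^{|\mathcal X|}$ cannot be replaced by $2^{o(|\mathcal X|)}$.*

**Proof:** We have $\pi(\mathcal X)\le(|\mathcal X|+1)^\nu$ in case (i), and $\pi(\mathcal X)\le2^{|\mathcal X|}$ always. Under the hypothesis, 3-SAT with $c$ clauses has no $2^{o(c)}$-time algorithm [Impagliazzo et al., 2001], and Proposition 1 gives $|\mathcal X|\le3c$. □

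The closest earlier result is due to Király [2014]. He takes $\mathcal X$ to be the family of negative 2-cycles, allows real weights, and obtains a fixed-parameter algorithm in the number of trees that these 2-cycles form. Theorem 4 allows arbitrary lists but is pseudo-polynomial in the weights.

## 2 Proof of Theorem 1

A *packing* is an arc set $P$ that is a union of vertex-disjoint cycles, possibly of none. Let $\kappa(P)$ be the number of these cycles. They are the only cycles contained in $P$.

Take a variable $x_e$ for each arc and write $x^P=\prod_{e\in P}x_e$. For $K\subseteq E$ define

$$Z_K=\sum_{P\supseteq K}(-1)^{\kappa(P)}x^P .$$

Here and below, sums over $P$ range over packings. We write $Z_e$ for $Z_{\{e\}}$, and $\mathbf 1_u$ for the unit row vector indexed by $u\in V$.

**Lemma 1** *Suppose the arcs of $K$ have distinct tails. Let $M_K$ be the $V\times V$ matrix whose row $u$ is $-x_e\mathbf 1_v$ if $K$ contains an arc $e=(u,v)$, and is*

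$$\mathbf 1_u-\sum_{e=(u,v)\in E}x_e\mathbf 1_v$$

*otherwise. Then $Z_K=\det M_K$.*

**Proof:** Expand the determinant by linearity in each row. A term chooses, for every $u$, either $\mathbf 1_u$ or one arc leaving $u$. The terms therefore correspond to the arc sets $S\supseteq K$ with distinct tails.

Let $\sigma(u)$ be the head of the arc chosen at $u$, and let $\sigma(u)=u$ if none is chosen. The term equals $(-1)^{|S|}x^S$ times the determinant with rows $\mathbf 1_{\sigma(u)}$. It vanishes unless $\sigma$ is a permutation, which happens exactly when $S$ is a packing. In that case $\operatorname{sgn}\sigma=(-1)^{|S|-\kappa(S)}$, so the term is $(-1)^{\kappa(S)}x^S$. □

Every set $K$ used below has distinct tails. We never expand $Z_K$ in all the variables. Instead we substitute for each $x_e$ an integer polynomial in at most two variables, of polynomially bounded degree. The resulting determinant can be computed in polynomial time by evaluation at integer points, Gaussian elimination [Edmonds, 1967] and interpolation.

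The next lemma is the central step. We state it for an arbitrary abelian group $\Gamma$, since it is used again in Section 3. An element of $\Gamma$ times an integer polynomial is a polynomial with coefficients in $\Gamma$, and such polynomials are added coefficientwise.

Let $f$ assign an element of $\Gamma$ to each cycle. Extend it to packings by letting $f(P)$ be the sum of $f(C)$ over the cycles $C\subseteq P$. Call a cycle $C$ *missing* if $C\notin\mathcal X$ and $f(C)\ne0$, and put

$$\Phi=\sum_{C\in\mathcal X}f(C)\,Z_C-\sum_P(-1)^{\kappa(P)}f(P)\,x^P. \tag{3}$$

**Lemma 2** *If no cycle is missing, then $\Phi=0$. Otherwise let $L$ be the least length of a missing cycle, and let $\mathcal D$ be the family of missing cycles of length $L$. Then*

$$\Phi=\sum_{C\in\mathcal D}f(C)\,x^C+(\text{terms of degree greater than }L). \tag{4}$$

**Proof:** Exchanging the order of summation gives

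$$\sum_P(-1)^{\kappa(P)}f(P)\,x^P=\sum_C f(C)\sum_{P\supseteq C}(-1)^{\kappa(P)}x^P=\sum_Cf(C)\,Z_C,$$

where $C$ ranges over all cycles of $G$. In (3) the listed cycles cancel, and the cycles with $f(C)=0$ contribute nothing. Hence

$$\Phi=-\sum_{C\text{ missing}}f(C)\,Z_C .$$

A packing containing $C$ is either $C$ itself or has more arcs. So $-Z_C$ is $x^C$ plus terms of degree greater than $|C|$, and both claims follow. □

We also need the standard passage from lengths to cycles.

**Lemma 3** *Let $\mathcal M$ be a family of cycles. For $E'\subseteq E$, let $\lambda(E')$ be the least length of a member of $\mathcal M$ contained in $E'$, or $\infty$ if there is none. Then $m+1$ evaluations of $\lambda$ suffice to find a shortest member of $\mathcal M$ or to conclude that $\mathcal M=\emptyset$.*

**Proof:** Compute $L=\lambda(E)$ and suppose it is finite. Examine the arcs one by one, deleting an arc whenever the value of $\lambda$ remains $L$ without it. The final set contains some $D\in\mathcal M$ of length $L$. Since $D$ was present throughout, every arc outside $D$ was deleted when examined. So the final set is $D$. □

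To prove Theorem 1, clear denominators so that $w$ is integral, and take $f=w$. Since $w(P)=\sum_{e\in P}w(e)$, the second sum in (3) can be grouped by arcs:

$$\Phi=\sum_{C\in\mathcal X}w(C)\,Z_C-\sum_{e\in E}w(e)\,Z_e. \tag{5}$$

Let $\varphi(z,\varepsilon)$ be the result of substituting

$$x_e=z\,\bigl(1+w(e)\,\varepsilon\bigr)\qquad(e\in E)$$

into $\Phi$. By (5) and Lemma 1, $\varphi$ is a linear combination of $|\mathcal X|+m$ determinants of order $n$. It can therefore be computed in time $(|\mathcal X|+1)\cdot\mathrm{poly}(\mathrm{size}(G,w))$.

If no cycle is missing, then $\varphi=0$. Otherwise (4) shows that $\varphi$ contains no power of $z$ below $z^L$, and that the coefficient of $z^L$ is

$$\sum_{C\in\mathcal D}w(C)\prod_{e\in C}\bigl(1+w(e)\varepsilon\bigr).$$

The coefficient of $\varepsilon$ in this polynomial is

$$\sum_{C\in\mathcal D}w(C)^2>0 .$$

Thus $\varphi$ tells us whether a cycle is missing, and if so, $L$ is the least exponent of $z$ in $\varphi$.

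The same computation applies to every subgraph $(V,E')$, with $\mathcal X$ restricted to the cycles contained in $E'$. Lemma 3 now produces a shortest missing cycle within the stated time.

To generate all nonzero cycles, start with $\mathcal X=\emptyset$ and add each cycle found to $\mathcal X$. The lengths do not decrease, and the $j$th call takes time $j\cdot\mathrm{poly}(\mathrm{size}(G,w))$. □

## 3 Proof of Theorem 2

Apply Lemma 2 with $f(C)=w(C)-g$. The missing cycles are the ones we seek. Since $g=-g$, we have $f(P)=w(P)+\kappa(P)g$.

We first express $\Phi$ by polynomially many determinants. Only the parity of $\kappa(P)$ matters. That such parity sums are tractable modulo 2 goes back to Valiant [1979], and it underlies the algorithms of Björklund et al. [2022] and Chen et al. [2026]. Counting inversions gives a short derivation of what we need.

Order $V$ linearly. An *inversion* is a pair of arcs $\{(u,v),(u',v')\}$ with $u<u'$ and $v>v'$. Let $\mathcal I$ be the set of all inversions, and let $\operatorname{inv}(P)$ be the number contained in $P$. A packing $P$ defines a permutation of the $|P|$ vertices it covers. The sign of this permutation equals both $(-1)^{|P|-\kappa(P)}$ and $(-1)^{\operatorname{inv}(P)}$. Thus $\kappa(P)\equiv|P|+\operatorname{inv}(P)\pmod 2$, and since $2g=0$,

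$$f(P)=\sum_{e\in P}\bigl(w(e)+g\bigr)+\operatorname{inv}(P)\,g .$$

Substituting this in (3) gives

$$\Phi=\sum_{C\in\mathcal X}f(C)\,Z_C-\sum_{e\in E}\bigl(w(e)+g\bigr)Z_e-\sum_{K\in\mathcal I}g\,Z_K. \tag{6}$$

By Lemma 1, this involves at most $|\mathcal X|+m+m^2$ determinants.

In place of the sum of squares we use the Isolation Lemma of Mulmuley et al. [1987]. It states that if the elements of an $m$-set receive independent uniform values from $\{1,\dots,2m\}$, then any fixed nonempty family of subsets has a unique member of least total value with probability at least $1/2$.

One *trial* consists of the following steps.

1. Draw such values $\rho(e)$ for $e\in E$, and set $\ell(e)=2mn+\rho(e)$.
2. Using (6), compute the polynomial obtained from $\Phi$ by substituting $x_e=z^{\ell(e)}$. If it is zero, return nothing. Otherwise let $d$ be its least exponent.
3. For each arc $a$, repeat the substitution, except that $x_a=0$. Let $D'$ be the set of arcs $a$ for which the coefficient of $z^d$ becomes zero.
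4. Return $D'$ if it is a cycle outside $\mathcal X$ with $w(D')\ne g$. Otherwise return nothing.

The determinants are computed over $\mathbb Z[z]$ and have degree $O(mn^2)$. They are then multiplied by elements of $\Gamma$ and added. So a trial takes time $(|\mathcal X|+1)\cdot\mathrm{poly}(\mathrm{size}(G,\Gamma,w))$. By Step 4, anything it returns is a missing cycle.

Suppose a missing cycle exists, and let $L$ and $\mathcal D$ be as in Lemma 2. With probability at least $1/2$, a unique $D\in\mathcal D$ minimizes $\rho$, and hence $\ell$, over $\mathcal D$. Assume this happens. Since $L\le n$, every arc set $S$ with $|S|>L$ satisfies

$$\ell(S)>2mn(L+1)\ge2mnL+2mL\ge\ell(D).$$

By (4), $x^D$ is therefore the only monomial of $\Phi$ that is mapped to a power of $z$ with exponent at most $\ell(D)$. Its coefficient is $f(D)\ne0$, so $d=\ell(D)$. Setting $x_a=0$ removes this monomial exactly when $a\in D$. Hence $D'=D$.

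Perform $2m$ independent trials and return a shortest cycle among those found. The failure probability is at most $4^{-m}$.

For generation, call this algorithm repeatedly as in Section 2, stopping when it returns nothing. The digraph has fewer than $2^m$ cycles, so fewer than $2^m$ calls are made while a cycle is still missing. The probability that any of them fails is at most $2^{-m}$. □

## 4 Proof of Theorem 3

For (i), fix a presentation of $\Gamma/F$ as a product of cyclic groups. The projection $\Gamma\to\Gamma/F$ is given by a fixed integer matrix. The required cycles are those of nonzero projected weight, so Theorem 2 applies with $g=0$. If $\Gamma/F$ is torsion-free, it is isomorphic to $\mathbb Z^r$ for some $r$. We can then extend a list deterministically by applying Theorem 1 to each of the $r$ coordinates.

For (ii), the set $F$ contains $0$ and is not a subgroup. So either it is not closed under addition, or it is closed under addition and lacks an inverse.

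*Case 1: there are $a,b\in F$ with $a+b\notin F$.* We use the reduction that Arkin et al. [1991] and Hemaspaandra et al. [2004] gave for cycle lengths. Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [Fortune et al., 1980]. Give all arcs weight $0$. Add an arc $(t_1,s_2)$ of weight $a$ and an arc $(t_2,s_1)$ of weight $b$.

A cycle that misses one of the new arcs has weight $0$, $a$ or $b$, all of which lie in $F$. A cycle through both has weight $a+b\notin F$, and such a cycle exists exactly when the two paths do. So it is NP-hard even to decide whether the empty list is incomplete.

(The same digraph with integer weights $a=0$ and $b=1$ proves a claim made in the introduction: it is NP-complete to decide whether the arc $(t_1,s_2)$ lies on a nonzero cycle.)

*Case 2: $F$ is closed under addition, and some $a\in F$ has $-a\notin F$.* Then $ka\in F$ for all $k\ge0$. If $-ka\in F$ for some $k\ge1$, then $-a=-ka+(k-1)a\in F$, a contradiction. Hence, for every integer $k$,

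$$ka\notin F\iff k<0 .$$

Take the digraph of Proposition 1 and replace each weight $w(e)$ by $w(e)a\in\Gamma$. The cycles with weight outside $F$ are exactly the original negative cycles, so $\mathrm{GEN}(F)$ is NP-hard. □

## 5 Proof of Theorem 4

Let $\mathcal K$ be the family of packings all of whose cycles belong to $\mathcal X$. It has $\pi(\mathcal X)$ members. We can list them in time $\pi(\mathcal X)\cdot\mathrm{poly}(n,m,|\mathcal X|)$ by ordering $\mathcal X$ and extending each packing by every later cycle that is vertex-disjoint from it. Put

$$\Psi=\sum_{K\in\mathcal K}(-1)^{\kappa(K)}Z_K .$$

If exactly $j$ cycles of a packing $P$ belong to $\mathcal X$, the coefficient of $x^P$ in $\Psi$ is

$$(-1)^{\kappa(P)}\sum_{i=0}^j(-1)^i\binom ji ,$$

which vanishes unless $j=0$. Therefore

$$\Psi=\sum_{P\text{ with no cycle in }\mathcal X}(-1)^{\kappa(P)}x^P. \tag{7}$$

Substitute $x_e=z\,t^{w(e)}$, so that $x^P$ becomes $z^{|P|}t^{w(P)}$. After each row of $M_K$ is multiplied by $t^W$, its entries are polynomials of degree at most $2W$ in $t$. Thus the substituted $\Psi$ can be computed in time $\pi(\mathcal X)\cdot\mathrm{poly}(n,m,|\mathcal X|,W)$. Let $\psi(z,t)$ be its part with negative exponents of $t$.

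Every packing in (7) that contributes to $\psi$ has negative weight, so it contains a negative cycle outside $\mathcal X$. If there is no such cycle, then $\psi=0$.

Otherwise let $L$ be the least length of such a cycle. Every contributing packing has at least $L$ arcs, and those with exactly $L$ arcs are precisely the shortest negative cycles outside $\mathcal X$. All of these appear with sign $-1$, so they do not cancel. Hence $L$ is the least exponent of $z$ in $\psi$.

The computation applies to every subgraph, and restricting $\mathcal X$ to a subgraph does not increase $\pi(\mathcal X)$. Lemma 3 completes the proof. □
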